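# On Nonstationary Accumulation Points of BFGS Methods with Skipped or Damped Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Fukushima proved that their cautious BFGS method satisfies $\liminf_k\|g_k\|=0$ on nonconvex problems and keeps the fast local convergence of the ordinary method. We show that no rule for skipping or damping updates can turn this limit inferior into a limit and keep that local behavior. The theorem covers deterministic descent methods with an arbitrary safeguard and any line search that accepts a first trial step of length one when it satisfies the strong Wolfe conditions. If such a method eventually takes superlinearly convergent unit steps at nondegenerate minimizers, then in every dimension $n\ge6$ it has a nonstationary accumulation point on some $C^2$ function with bounded level sets. For the Li–Fukushima rule with exponent $\alpha>2$ and sufficient decrease constant at most $10^{-3}$, we also give a coercive polynomial in three variables on which the iterates accumulate at a nondegenerate local minimizer and at two nonstationary points.

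**Key words:** unconstrained optimization, BFGS method, cautious update, damped update, global convergence

## 1 Introduction

The ordinary BFGS method can fail on nonconvex functions. Following an example of Powell [16], this was shown under various line searches by Dai [2, 3] and Mascarenhas [12, 13], and for arbitrary Wolfe constants by Diao [5]. The two usual safeguards are to skip an update or to damp it [15].

Li and Fukushima [9] showed that skipping is enough to obtain a convergence theorem. Their cautious rule gives
$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.1}$$
when the level set is bounded and the gradient is Lipschitz continuous. They also proved that the whole sequence converges superlinearly if it accumulates at a nondegenerate minimizer and the steps tend to zero. The rule has since been carried over to block methods [6] and to manifolds [8].

Property (1.1) says that one accumulation point is stationary. For the gradient method, all of them are. The examples above do not decide whether this stronger property holds for the cautious method, because their gradients stay away from zero. Mannel [11] obtained it for a limited memory method that reconsiders its stored pairs at every iteration. It is natural to ask whether the rule of [9], or some better rule for skipping or damping, gives the same guarantee.

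Our main result, Theorem 3.1, answers this question negatively for all such rules at once. The rule and the line search may use the whole history of the computation in any deterministic way, subject to the conditions of Section 2. If the method retains superlinear convergence with unit steps, then for $n\ge6$ it has a nonstationary accumulation point on some $C^2$ function with bounded level sets. In this sense (1.1) is the best result available in the class.

The proof turns fast local convergence against the method. Near a very flat minimizer, the method must learn a very small curvature. We withdraw the minimizer once this has happened. A few such lessons produce a matrix that confines the iterates to a plane on which the function is almost constant, although the gradient is large on part of it. Neither skipping nor damping lets the iterates leave this plane. Building a function in response to a method is the resisting oracle technique of Nemirovsky and Yudin [14].

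Section 2 describes the class of methods, and Section 3 proves the main theorem. Section 4 gives a polynomial example for the rule of [9] with $\alpha>2$ and a small sufficient decrease constant. It shows that the hypothesis $s_k\to0$ cannot be removed from [9, Theorem 3.4].

Notation: $g$ and $G$ are the gradient and Hessian of $f$, and $g_k=g(x_k)$. Norms are Euclidean. We write $\mathcal F$ for the set of $C^2$ functions on $R^n$ with bounded level sets and bounded Hessian. A minimizer is nondegenerate if $G$ is positive definite there.

## 2 Algorithm

The methods under study generate
$$x_{k+1}=x_k+\lambda_kp_k,\qquad p_k=-H_kg_k,\qquad H_k=B_k^{-1}.$$
Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Skipping and damping are both described by
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\hat y_k\hat y_k^T}{\hat y_k^Ts_k},\qquad \hat y_k=t_ky_k+(1-t_k)B_ks_k, \tag{2.1}$$
where $t_k\in[0,1]$ and $\hat y_k^Ts_k>0$. The value $t_k=1$ gives the ordinary update, and $t_k=0$ skips it. The cautious rule of [9] takes $t_k=1$ if
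$$y_k^Ts_k/\|s_k\|^2\ge\epsilon\|g_k\|^\alpha \tag{2.2}$$
and $t_k=0$ otherwise, where $\epsilon,\alpha>0$.

The line searches of [9] use the conditions
$$f(x_k+\lambda p_k)\le f(x_k)+\sigma_1\lambda g_k^Tp_k, \tag{2.3}$$
$$g(x_k+\lambda p_k)^Tp_k\ge\sigma_2g_k^Tp_k. \tag{2.4}$$
The Armijo search backtracks from $\lambda=1$ until (2.3) holds. The Wolfe search requires both conditions and takes $\lambda=1$ when possible. The strong Wolfe conditions are (2.3) and
$$|g(x_k+\lambda p_k)^Tp_k|\le\sigma_2|g_k^Tp_k|. \tag{2.5}$$

We work with the following general scheme.

**Algorithm 1**

**Step 0** Take $x_0$, a symmetric positive definite $B_0$, and constants $0<\sigma_1<1/2$ and $\sigma_1<\sigma_2<1$. Set $k:=0$.

**Step 1** Stop if $g_k=0$. Otherwise set $p_k=-H_kg_k$.

**Step 2** Evaluate $f$ and $g$ at finitely many points $x_k+\lambda p_k$ with $\lambda>0$, and take as $x_{k+1}$ one of them with $f(x_{k+1})<f(x_k)$. If the first trial is $\lambda=1$ and it satisfies (2.3) and (2.5), accept it at once.

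**Step 3** Choose a symmetric positive definite $B_{k+1}$ such that
$$\operatorname{range}(B_{k+1}-B_k)\subset\operatorname{span}\{g_k,g_{k+1}\}. \tag{2.6}$$
If $\lambda_k=1$, the choice must satisfy
$$B_{k+1}\to B_k\quad\text{as } g_{k+1}\to0,\text{ with all other data fixed.} \tag{2.7}$$

**Step 4** Increase $k$ by one and return to Step 1.

A *method* is any way of making these choices that is defined on $\mathcal F$ and depends only on $x_0$, $B_0$ and the values and gradients evaluated so far. Apart from (2.7), no continuity is required.

**Remark.** Every update (2.1) satisfies (2.6), since $B_ks_k=-\lambda_kg_k$. It satisfies (2.7), since $\hat y_k=B_ks_k+t_kg_{k+1}$ after a unit step. The same is true if BFGS is replaced in (2.1) by DFP or another member of the convex Broyden class.

We express fast local convergence in the form of Dennis and Moré [4].

**Assumption A:** Let $f\in\mathcal F$ be $C^\infty$, and suppose that the method generates an infinite sequence converging to a nondegenerate minimizer $x^*$. Then the first trial is $\lambda=1$ for all large $k$, and
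$$\|x_k+p_k-x^*\|=o(\|x_k-x^*\|). \tag{2.8}$$

By Taylor's formula, (2.8) implies (2.3) and (2.5) for $\lambda=1$ and large $k$. So unit steps are eventually accepted at once.

With the Armijo or Wolfe search, Assumption A holds for every rule (2.1) that takes $t_k=1$ for all large $k$ along such a sequence. This is the classical theory of the BFGS method [1, 4]. In particular, it holds for (2.2) with any $\epsilon,\alpha>0$; see the proof of [9, Theorem 3.4].

The following lemma is a form of the subspace property used in reduced-Hessian methods [7].

**Lemma 2.1** *Let $C$ have full column rank. If $g_i\in\operatorname{range}C$ for $l\le i\le k$, then $p_k\in\operatorname{range}(H_lC)$. If $C$ has one column and $d$ spans $\operatorname{range}(H_lC)$, then also*
$$H_k=H_l+\Big(\frac1{d^TB_kd}-\frac1{d^TB_ld}\Big)dd^T. \tag{2.9}$$

**Proof** By (2.6), $B_k=B_l+CNC^T$ for a symmetric $N$. Hence $B_k$ maps $\operatorname{range}(H_lC)$ into $\operatorname{range}C$, and onto it by dimension. This gives the first claim. The second is the Sherman–Morrison formula. $\square$

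## 3 Nonstationary Accumulation Points

Throughout this section, $n\ge6$, and we fix $x_0$, $B_0$ and a method satisfying Assumption A. We derive a contradiction from the hypothesis
$$\text{for every }f\in\mathcal F,\text{ all accumulation points of }\{x_k\}\text{ are stationary.} \tag{3.1}$$

Write $x=(u,w,z)\in R^2\times R^{n-3}\times R$, and let $e_1,e_2,e_z$ be the unit vectors of $u_1,u_2,z$. The run will consist of phases, each confined to a line or a plane. We begin with the function used on the planes. Put $u^s=(-2,0)$ and $u^t=(3,2)$.

**Lemma 3.1** *There are a rectangle $K\subset R^2$ and functions $\Phi_{\eta,\tau}(u)$, smooth in $(u,\eta,\tau)$, such that for all small $\eta,\tau>0$:*

*(i) $\Phi_{\eta,\tau}(u^s)=0$ and $\nabla\Phi_{\eta,\tau}(u^s)=-\tau(1,1)^T$.*

*(ii) The set $\{\Phi_{\eta,\tau}<0\}$ lies in $K$ and contains exactly one critical point. This point is $u^t+O(\tau)$. Its Hessian is $\operatorname{diag}(b_1,\eta b_2)$, where $b_1,b_2$ have positive limits as $\eta,\tau\to0$.*

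*(iii) In the strip $|u_2|<1/2$, the gradient is a multiple of $(1,1)^T$ if $u_1\le2$, and $\partial_2\Phi_{\eta,\tau}\le-1$ if $u_1\ge2$.*

*Moreover, $a=\partial_2\Phi_{0,0}$ vanishes if $u_1\le-1$ or $1\le u_2\le3$.*

**Proof** Choose smooth functions of one variable as follows.

- $A=0$ on $(-\infty,0]$, $A'\ge0$, and $A'=1$ on $[1,\infty)$.
- $W=0$ on $(-\infty,2]$, $W''>0$ on $(2,\infty)$, $W'(3)=1$, and $W(t)/t\to\infty$ as $t\to\infty$.
- $M$ is positive exactly on $(-2,4)$, equals $1$ on $[-1,3]$, and is monotone on each side of that interval.
- $m(t)=t$ for $t\le1/2$, $m'>0$ on $(-\infty,1)$, and $m=3/4$ on $[1,\infty)$.
- $m_1=0$ on $(-\infty,1/2]$, $m_1'>0$ on $(1/2,2)$, $m_1'<0$ on $(2,\infty)$, and $m_1''(2)<0$.

Set $A_\tau(t)=A(t)+\tau(t+2)$ and
$$\Phi_{\eta,\tau}(u)=W(u_1)-M(u_2)\,A_\tau\big(u_1+m(u_2)+\eta m_1(u_2)\big).$$
Where this function is negative, both $M$ and $A_\tau$ are positive. Together with the growth of $W$, this confines the negative set to a fixed rectangle. On that set, $\partial_2\Phi_{\eta,\tau}$ has the sign of $u_2-2$. On the line $u_2=2$, the derivative $\partial_1\Phi_{\eta,\tau}$ is negative for $u_1\le2$ and equals $W'(u_1)-1-\tau$ for $u_1\ge2$. This proves (ii), with $b_1=W''(u_1)$ and $b_2=-(1+\tau)m_1''(2)$. The other statements follow from the formula. $\square$

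Next we lay out the route. Let $w_l=(l^{-1},l^{-2},l^{-3},0,\ldots,0)$. We define points $P_1,P_2,\ldots$ in the hyperplane $z=0$, in cycles of six moves. In the coordinates $(u;w)$, cycle $l$ is
$$(u^t;w_{2l-1})\to(u^t;w_{2l})\to(-3,2;w_{2l})\to(-3,0;w_{2l})\to(u^s;w_{2l})\to(u^s;w_{2l+1})\to(u^t;w_{2l+1}).$$
We place the origin so that $P_1=x_0$.

For each of the first five moves $P_j\to P_{j+1}$, let $L_j$ be the line through the two points, and let $K_j=P_j+[0,3/2](P_{j+1}-P_j)$. For the sixth move, let $L_j$ be the plane $\{w=w_{2l+1},\,z=0\}$, and let $K_j$ be the copy of $K$ in it. Let $D$ be a closed ball about the origin containing the closure of $\bigcup_jK_j$ in its interior.

Consecutive subspaces $L_j,L_{j+1}$ are orthogonal and meet at $P_{j+1}$. There are also numbers $\gamma_i>0$ such that
$$\operatorname{dist}(L_j\cap D,\,L_i)\ge\gamma_i\qquad\text{for all }j\ge i+2. \tag{3.2}$$
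Indeed, nonconsecutive subspaces that involve a common $w_l$ have disjoint $u$-projections. All other pairs have disjoint $w$-projections, because any four points of the curve $(t,t^2,t^3)$ are affinely independent. As $j\to\infty$, the $w$-projections accumulate only on the tangent to this curve at the origin, and that tangent misses the projection of $L_i$. Compactness gives (3.2).

Take a smooth cutoff $0\le\chi\le1$ with $\chi=1$ on $D$ and $\chi=0$ outside $2D$. Put
$$F(x)=\chi(x)a(u)z+(1-\chi(x))\|x\|^2,\qquad f_0=F+1.$$
By Lemma 3.1, $F$ vanishes near every segment $K_j$ and near every $P_j$. Fix a smooth $\theta(u)\ge0$ that equals $1$ on the support of $a$ and vanishes near the $u$-projections of all the segments.

We now describe phase $j$. It has a starting point $\bar x_j$, a level $v_j$, a matrix $C$ with $\dim L_j$ columns, and a smooth function $\Psi$ with $\Psi(0)=0$. The method is given the data
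$$f(\bar x_j)=v_j,\qquad g(\bar x_j)=C\nabla\Psi(0). \tag{3.3}$$
We shall arrange that it accepts $\bar x_j$ as an iterate. Let $B$ be the matrix it then produces. For $j=1$ we have $\bar x_1=x_0$, $v_1=0$ and $B=B_0$. Define
$$E_j=\bar x_j+\operatorname{range}(B^{-1}C),\qquad \xi(x)=C^T(x-\bar x_j),\qquad \Omega_j=\{x\in E_j:\Psi(\xi(x))<0\}.$$
The map $\xi$ is a coordinate system on $E_j$. Let $\pi$ be the orthogonal projection onto $E_j$.

In a *line phase* we take $\theta_j=\theta$ and
$$\Psi(\xi)=\kappa(3\xi^4-4\xi^3-\tau\xi),\qquad h_j(x)=\Psi(\xi(x)).$$
In a *plane phase* we take $\theta_j=0$ and
$$\Psi(\xi)=\beta\,\Phi_{\eta,\tau}(u^s+\xi),\qquad h_j(x)=\Psi(\xi(\pi x))+\nabla\Psi(\xi(\pi x))^TC^T(x-\pi x)-F(x).$$
The parameters $\kappa,\beta,\eta,\tau$ are positive and depend on $j$. In both cases the function that we want the method to see is
$$\varphi_j=v_j+F+h_j+\omega_j\big(\operatorname{dist}(\cdot,E_j)^2+\theta_j\big). \tag{3.4}$$
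Let $x_j^*\in\Omega_j$ be the point corresponding to the minimizer of $\Psi$, and put $v_{j+1}=\varphi_j(x_j^*)$.

We say that phase $j-1$ *hands over* at iteration $k$, with radius $r_j>0$, if the following three conditions hold.

- The first trial point is $\bar x_j=x_k+p_k\in E_{j-1}$, and it satisfies (2.3).
- $\|\bar x_j-x_{j-1}^*\|\le r_j/8$.
- All points evaluated earlier in phase $j-1$ lie in $E_{j-1}$, at distance at least $r_j/2$ from $\bar x_j$.

We then replace the data at $\bar x_j$ by (3.3). This does not raise the function value, and the new gradient tends to zero with $\tau$. So for small $\tau$ the point is accepted. With $\bar B=B_k$, condition (2.7) gives
$$B\to\bar B\quad\text{as }\tau\to0. \tag{3.5}$$
For $j=1$ we put $\bar B=B_0$.

Given positive numbers $\omega_j,\nu_j,\delta_j$, we call phase $j$ *admissible* if:

(a) $\bar x_j$ is within $\delta_j$ of $P_j$, the angle between $E_j$ and $L_j$ is at most $\delta_j$, and $\Omega_j$ lies within $\delta_j$ of $K_j$;

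(b) $\|h_j\|_{C^2(D)}\le\nu_j$;

(c) $\|x_j^*-P_{j+1}\|<\delta_{j+1}$, and the Hessian of $\varphi_j$ at $x_j^*$ is positive definite;

(d) for $j\ge2$, the phase starts from a handover, $\bar x_j$ is accepted, $r_j\le\delta_j$, and $\|C\nabla\Psi(0)\|\le\omega_{j-1}r_j$.

The next lemma joins the phases. The important point is that its tolerances do not depend on the radii $r_j$, which may be extremely small.

**Lemma 3.2** *The numbers $\omega_j,\nu_j,\delta_j$ can be fixed in advance so that, whenever phases $1,\ldots,j$ are admissible, there is a $C^\infty$ function $f_j$, equal to $f_0$ outside $D$, with the following properties.*

*(i) $f_j=f_{j-1}$ near every point evaluated before $\bar x_j$. For $j\ge2$, $\|f_j-f_{j-1}\|_{C^2}\le2^{-j}$.*

*(ii) On $\Omega_j\cup\{\bar x_j\}$ we have $f_j=v_j+\Psi(\xi)$ and $\nabla f_j=C\nabla\Psi(\xi)$. Near this set, $f_j=\varphi_j$.*

*(iii) $f_j\ge v_j$ on $E_j\setminus\Omega_j$.*

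**Proof** Let $\mathcal K_j$ be the closure of $\bigcup_{i\ge j}K_i$. By (3.2), there are open neighborhoods $N_j\subset D$ of $\mathcal K_j$ with $\overline{N}_{j+1}\subset N_j$ and $\operatorname{dist}(N_{j+1},L_{j-1})\ge\gamma_{j-1}/2$. Fix cutoffs $\zeta_j$ supported in $N_j$ and equal to $1$ near $\mathcal K_j\cup\overline N_{j+1}$. All cutoffs are smooth and take values in $[0,1]$.

Put $Z_1=\zeta_1$. For $j\ge2$, put
$$Z_j=\zeta_j\big(\chi_1+(1-\chi_1)\chi_2\big).$$
Here $\chi_1$ is a fixed function of $\|x-\bar x_j\|/r_j$, equal to $1$ up to $1/4$ and to $0$ beyond $1/3$. The factor $\chi_2$ is a function of the ratio $\operatorname{dist}(x,E_{j-1})/\|x-\bar x_j\|$. It vanishes when the ratio is near zero, and equals $1$ above a small threshold depending only on $\gamma_{j-1}$ and $D$.

If the $\delta$'s are small, then $Z_j=1$ on the ball of radius $r_j/4$ about $\bar x_j$, near $\Omega_j$, and on $N_{j+1}$. Moreover,
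$$\|\nabla^iZ_j(x)\|\le \Lambda_j\,(r_j+\|x-\bar x_j\|)^{-i},\qquad i=0,1,2, \tag{3.6}$$
where $\Lambda_j$ depends only on the route. Define
$$f_j=(1-Z_j)f_{j-1}+Z_j\varphi_j.$$
Property (ii) follows from (3.4), since in a line phase $F$ and $\theta$ vanish near $\Omega_j$.

By the handover conditions, $Z_j$ vanishes near the points evaluated in phase $j-1$. By induction, $Z_{j-1}$ vanishes near all older points. These points therefore lie outside $N_j$, and $Z_j$ vanishes near them too. This proves the first part of (i).

Since $Z_{j-1}=1$ on $N_j$, we have $f_j-f_{j-1}=Z_j(\varphi_j-\varphi_{j-1})$. Take $\omega_j$ decreasing and $\nu_j\le\omega_j$. The Hessian of $\varphi_j-\varphi_{j-1}$ is then $O(\omega_{j-1})$ on $D$. Its value and gradient at $\bar x_j$ are $O(\omega_{j-1}r_j^2)$ and $O(\omega_{j-1}r_j)$, by (d) and because $x_{j-1}^*$ is a critical point of $\varphi_{j-1}$ with value $v_j$. Together with (3.6), this gives
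$$\|f_j-f_{j-1}\|_{C^2}=O(\Lambda_j\omega_{j-1}).$$
We fix the $\omega_j$ so small that (i) holds.

For (iii), let $x\in E_j\setminus\Omega_j$. The value $f_j(x)$ is a convex combination of $f_0(x),\varphi_1(x),\ldots,\varphi_j(x)$. The $\varphi_i$ occur only if $x\in D$, and $\varphi_{j-1}$ occurs only if $\|x-\bar x_j\|\ge r_j/4$. Since $L_j$ lies in $z=0$, we have $F(x)\ge-O(\delta_j)$. We check that each term is at least $v_j$, choosing first the $\nu$'s and then the $\delta$'s small.

- We have $f_0(x)\ge0\ge v_j$.
- For $i\le j-2$, (3.2) gives $\varphi_i(x)\ge v_i-O(\delta_j)-\nu_i+\omega_i\gamma_i^2/4\ge v_i\ge v_j$.
- For $i=j-1$, near orthogonality gives $\operatorname{dist}(x,E_{j-1})\ge\|x-\bar x_j\|/2\ge\|x-x_{j-1}^*\|/3$. Since $\nabla h_{j-1}(x_{j-1}^*)=0$,
$$\varphi_{j-1}(x)-v_j\ge F(x)+(\omega_{j-1}/9-\nu_{j-1})\|x-x_{j-1}^*\|^2.$$
The right side is nonnegative, because $F=0$ in a fixed neighborhood of $P_j$ and $F(x)\ge-O(\delta_j)$ elsewhere.
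- For $i=j$, in a plane phase $\varphi_j(x)=v_j+\Psi(\xi(x))\ge v_j$. In a line phase there is the additional term $a(u)z+\omega_j\theta(u)$, which is nonnegative since $|z|=O(\delta_j)$.

Each $\nu_j$ and each $\delta_j$ is subject to finitely many conditions, and none of them depends on the run. $\square$

**Lemma 3.3** *Let phases $1,\ldots,j$ be admissible, with strict inequality in (b). After an arbitrarily $C^3$-small smooth change of $\Psi$ near its minimizer, the run on $f_j$ is infinite, stays in $\Omega_j$ after $\bar x_j$, and converges to $x_j^*$. It can be handed over at every sufficiently late iteration, with radius tending to zero.*

**Proof** Lemma 2.1, Lemma 3.2 and the descent requirement show by induction that all trial points lie in $E_j$ and all later iterates lie in $\Omega_j$. This remains true after a small change of $\Psi$ near its minimizer.

We make such a change to ensure that the minimizer is never evaluated. Follow the run one evaluation at a time. If the next point is the current minimizer, add to $\Psi$ a smooth function with nonzero gradient there, whose support misses the earlier points. Make the $i$th change smaller in $C^{i+3}$ than $2^{-i}$ times a prescribed tolerance. Also make it move the minimizer by less than $4^{-i}$ times its distance from the earlier points. The changes converge in $C^\infty$ and preserve all data already given. The final minimizer differs from every evaluated point.

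The only critical point of $f_j$ in $\Omega_j$ is $x_j^*$, so the run is infinite. Its accumulation points have value below $v_j$ and hence lie in $\Omega_j$. By (3.1), $x_k\to x_j^*$. Assumption A now applies. For large $k$, only iterates are evaluated, and they converge superlinearly. The handover conditions therefore hold with $r_{j+1}=\|x_k-x_j^*\|$. $\square$

We can now prescribe the effect of a line phase on the matrix.

**Lemma 3.4** *Suppose that a line phase starts from a handover $(\bar x_j,\bar B)$ with $r_j\le\delta_j$, or from the initial data. Let $\bar x_j$ and $\bar x_j+d$ be sufficiently close to $P_j$ and $P_{j+1}$, in terms of the tolerances of Lemma 3.2. There is a number $\mu_0$, locally bounded in $(\bar B,d)$, with the following property. For each $\mu\ge\mu_0$, there is an admissible phase whose handover point and inverse matrix are as close as we wish to*
$$\bar x_j+d\qquad\text{and}\qquad \bar B^{-1}+\mu dd^T.$$

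**Proof** Take $C=\bar Bd/(d^T\bar Bd)$, and define $\kappa$ by
$$\frac1{12\kappa}=\mu+\frac1{d^T\bar Bd}.$$
For large $\mu$, the number $\kappa$ is small and (b) holds strictly.

Now let $\tau\to0$. By (3.5), the direction vector $d'$ of $E_j$, normalized by $C^Td'=1$, tends to $d$. The interval $\{\Psi<0\}$ tends to $(0,4/3)$, its minimizer $\xi^*$ tends to $1$, and $\Psi''(\xi^*)\to12\kappa$. The Hessian of $\varphi_j$ at $x_j^*$ is $\Psi''(\xi^*)CC^T$ plus $2\omega_j$ times the projector onto $d'^\perp$, which is positive definite. So the phase is admissible for small $\tau$.

Apply Lemma 3.3. In the coordinate $\xi$, the unit step is $-\Psi'(\xi_k)/(d'^TB_kd')$. Hence (2.8) forces $d'^TB_kd'\to\Psi''(\xi^*)$. The claim follows from (2.9) by handing over late enough. $\square$

**Lemma 3.5** *Suppose that a cycle starts as in Lemma 3.4, sufficiently close to its first point. Then its six phases can be made admissible so that some iterate of the cycle has $\|g_k\|\ge1$, and the last handover is as close as we wish to the first point of the next cycle.*

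**Proof** Let $j$ be the index of the plane phase. Choose $\beta>0$ small compared with $\nu_j$, and then $\eta>0$ small compared with $\nu_j$ and $\beta\omega_j$. Put
$$c_1=e_1,\qquad c_2=e_2+e_z/\beta.$$

In the first two phases, apply Lemma 3.4 with $d$ aimed at the next point of the route. This makes the position error as small as we wish. Let $H$ be the inverse matrix handed over by the second phase.

We plan the next three phases together. For the third, put
$$d=\mu_2e_2-Hc_2,\qquad H'=H+\frac{dd^T}{c_2^Td}.$$
Then $H'c_2=\mu_2e_2$. As $\mu_2\to\infty$, the direction of $d$ tends to that of $e_2$, and the added term becomes arbitrarily large. After $d$ is rescaled to the length and orientation of the third move, Lemma 3.4 therefore applies for large $\mu_2$.

For the fourth phase, put
$$d=\mu_1e_1-H'c_1,\qquad H''=H'+\frac{dd^T}{c_1^Td},$$
with $\mu_1$ large compared with $\mu_2$. Here $c_2^Td=-\mu_2e_2^Tc_1=0$. Thus
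$$H''c_1=\mu_1e_1,\qquad H''c_2=\mu_2e_2. \tag{3.7}$$
For the fifth phase, let $d$ be the fifth move of the route. It is orthogonal to $c_1$ and $c_2$, so adding any multiple of $dd^T$ preserves (3.7).

By Lemma 3.4, this plan can be carried out to any accuracy. The position error at its end can be made as small as we wish by the choice of $\mu_2$ and $\mu_1$.

For the plane phase, take $C=(c_1,c_2)$. Suppose first that $B^{-1}$ satisfies (3.7) exactly. Then $E_j$ is parallel to $L_j$. Let $\Delta u$ and $\Delta z$ be the components of $\bar x_j-P_j$. On $D$ we have
$$h_j=\beta\Phi_{\eta,\tau}(u-\Delta u)+\partial_2\Phi_{\eta,\tau}(u-\Delta u)\,(z-\Delta z)-a(u)z.$$
Its $C^2$ norm is $O(\beta+\eta+\tau+\|\bar x_j-P_j\|)$, so (b) holds strictly. In the variables $(u_1,u_2,z)$, the Hessian of $\varphi_j$ at $x_j^*$ is
$$\begin{pmatrix}\beta b_1&0&0\\0&\beta\eta b_2&\eta b_2\\0&\eta b_2&2\omega_j\end{pmatrix},$$
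and the $w$ block is $2\omega_jI$. It is positive definite because $\eta b_2<2\beta\omega_j$. Condition (a) and the rest of (c) follow from Lemma 3.1, and (d) holds for small $\tau$.

For fixed $\beta$ and $\eta$, these conclusions persist when (3.7) holds only to sufficient accuracy. By (3.5), we can achieve that accuracy. So the phase is admissible, and $x_j^*$ is as close as we wish to $P_{j+1}$.

Apply Lemma 3.3, and use $u^s+\xi$ as coordinates on $E_j$. As long as the iterates remain in the part $u_1\le2$ of the strip in Lemma 3.1(iii), their gradients are multiples of $c_1+c_2$. By Lemma 2.1, the method then searches only on the line through $\bar x_j$ with direction $B^{-1}(c_1+c_2)$. This line has slope close to $\mu_2/\mu_1$, so its intersection with $K$ lies in the strip.

The run converges to a point near $u^t=(3,2)$. Hence there is a first iterate with $u_1>2$, and it lies on that line. Its gradient is $\beta C\nabla\Phi_{\eta,\tau}$, whose $z$ component is $\partial_2\Phi_{\eta,\tau}\le-1$. We hand over sufficiently long after this iterate. $\square$

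We are ready to prove the main theorem.

**Theorem 3.1** *Let $n\ge6$, and let a deterministic method of the form of Algorithm 1 satisfy Assumption A. For every $x_0$ and every symmetric positive definite $B_0$, there is a $C^2$ function $f$ with bounded level sets and Lipschitz continuous gradient on which the method generates an infinite sequence with a nonstationary accumulation point.*

**Proof** Suppose that (3.1) holds. Repeated use of Lemma 3.5 gives infinitely many admissible phases. By Lemma 3.2(i), the functions $f_j$ converge in $C^2$ to a function $f$. It equals $f_0$ outside $D$, so $f\in\mathcal F$.

At every point evaluated in phase $j$, the functions $f$ and $f_j$ have the same value and gradient. Since the method is deterministic, its run on $f$ passes through all the phases. Every cycle contains an iterate with $\|g_k\|\ge1$. These iterates are bounded, so they have a nonstationary accumulation point. This contradicts (3.1). $\square$

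**Corollary 3.1** *Let $n\ge6$, $\epsilon,\alpha>0$ and $\sigma_1<1/2$. Consider the cautious rule (2.2) with the Armijo search, or with any deterministic Wolfe search that tries the unit step first and evaluates finitely many points of the search ray. There is $f\in\mathcal F$ for which*
$$0=\liminf_{k\to\infty}\|g_k\|<\limsup_{k\to\infty}\|g_k\|.$$

**Proof** The equality is proved in [9, Theorems 3.2 and 3.3]. The inequality follows from Theorem 3.1. $\square$

## 4 A Polynomial Example

The function in Theorem 3.1 is only $C^2$, and it is built from increasingly flat minimizers. For the rule (2.2) with $\alpha>2$, neither feature is needed. This range includes the exponent $\alpha=3$ used for small gradients in the experiments of [9]. The example is a self-similar cycle, a device that goes back to [16] and is used in [2, 3, 12, 13].

**Theorem 4.1** *There is a coercive polynomial $f$ on $R^3$ with the following property. Let $\alpha>2$, $\epsilon>0$, $0<\sigma_1\le10^{-3}$ and $\sigma_1<\sigma_2<1$. For suitable $x_0$ and $B_0$, the cautious BFGS method with the Armijo or Wolfe search takes only unit steps and has exactly three accumulation points. One is a nondegenerate local minimizer, and the other two are not stationary.*

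**Proof** Write $x=(u,t,z)\in R^3$, and consider the following data.

| $i$ | $x^i=(u^i,t^i,z^i)$ | $g^i$ | $f^i$ |
|---|---|---|---|
| 0 | $(0,\ 8,\ -16)$ | $(54,\ 18,\ 0)$ | $72$ |
| 1 | $(-9,\ 17,\ 2)$ | $(54,\ 0,\ 27)$ | $54$ |
| 2 | $(-54,\ 44,\ 20)$ | $(-42,\ 46,\ -48)$ | $52$ |

In each row,
$$f^i=\tfrac12t^ig^i_t+z^ig^i_z. \tag{4.1}$$
Let $q(u)=u(u+9)(u+54)$. Choose polynomials $c,a,b$ of degrees at most $2,3,5$ such that $a'(0)=0$ and
$$c(u^i)=\frac{z^i}{(t^i)^2},\qquad a(u^i)=g_z^i,\qquad b(u^i)=\frac{f^i}{(t^i)^2},\qquad b'(u^i)=\frac{g_u^i}{(t^i)^2}+a(u^i)c'(u^i).$$
Since $b(u^i)>0$, adding a large multiple of $q^2$ to $b$ makes $\inf b>0$ and preserves these conditions. Define
$$f=b(u)t^2+a(u)r+r^2+q(u)^2+q(u)^4,\qquad r=z-c(u)t^2.$$
The bound $f\ge bt^2+r^2/2-a^2/2+q^4$ shows that $f$ is coercive. Its expansion at the origin begins with $b(0)t^2+z^2+q'(0)^2u^2$, so the origin is a nondegenerate local minimizer.

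Let $\Sigma=\operatorname{diag}(1,1/2,1/4)$ and $x_{3m+i}=\Sigma^mx^i$ for $i=0,1,2$. At these points $r=q=0$. Using (4.1), we obtain
$$f(x_{3m+i})=4^{-m}f^i,\qquad g(x_{3m+i})=4^{-m}\Sigma^{-m}g^i. \tag{4.2}$$
The first three steps are
$$s_0=(-9,9,18)^T,\qquad s_1=(-45,27,18)^T,\qquad s_2=(54,-40,-24)^T.$$
Put
$$B=\begin{pmatrix}12&6&0\\6&7&-3/2\\0&-3/2&3/4\end{pmatrix},\qquad B_+=\tfrac14\Sigma^{-1}B\Sigma^{-1}=\begin{pmatrix}3&3&0\\3&7&-3\\0&-3&3\end{pmatrix}.$$
Both matrices are positive definite, since the quadratic form of $B_+$ is $3(u+t)^2+3(z-t)^2+t^2$. Direct multiplication gives
$$Bs_0=-g^0,\qquad B_+s_1=-g^1,\qquad B_+s_2=-g^2.$$
Also $y_0=(0,-18,27)^T$ and $y_0^Ts_0=s_0^TBs_0=324$, and the BFGS update of $B$ with $(s_0,y_0)$ is $B_+$. By (4.2), these identities repeat in cycle $m$ with $4^{-m}\Sigma^{-m}B\Sigma^{-m}$ in place of $B$. So $\{x_k\}$ is generated by unit steps, provided that the update is made exactly when $3$ divides $k$.

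In cycle $m$, the line search quantities are $4^{-m}$ times the following numbers.

| $i$ | $f(x_k)-f(x_{k+1})$ | $-g_k^Ts_k$ | $g_{k+1}^Ts_k$ |
|---|---|---|---|
| 0 | $18$ | $324$ | $0$ |
| 1 | $2$ | $1944$ | $2268$ |
| 2 | $34$ | $2956$ | $369$ |

Thus every unit step satisfies (2.3) and (2.4).

It remains to check (2.2). For $k=3m$, we have $y_k^Ts_k=324\cdot4^{-m}$, $\|s_k\|\to9$ and $\|g_k\|=O(2^{-m})$. Since $\alpha>2$, the test is passed for large $m$. For the other indices, $y_k^Ts_k=O(4^{-m})$, $\|s_k\|\ge45$ and $\|g_k\|\ge27$, so the test fails for large $m$.

Starting at a sufficiently late cycle therefore gives a run of the cautious method. Its accumulation points are the origin, $(-9,0,0)$ and $(-54,0,0)$. At the last two, $\partial f/\partial z$ equals $27$ and $-48$. $\square$

## 5 Conclusion

For deterministic methods of the form of Algorithm 1 in dimension at least six, superlinear convergence with unit steps is incompatible with stationarity of all accumulation points on $C^2$ functions with bounded level sets. No refinement of the cautious test and no choice of damping parameters removes this limitation. A method with both properties must leave the class, for example by resetting its matrix or by discarding information it has already accepted, as is done in [11]. The shifted update of [10] also violates (2.6), and our theorem does not apply to it.

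For the rule of Li and Fukushima with $\alpha>2$ and $\sigma_1\le10^{-3}$, the failure occurs on a polynomial, and a nondegenerate minimizer among the accumulation points does not force convergence. We have not determined whether Theorem 3.1 holds for $n<6$ or with a $C^\infty$ function, or whether a polynomial example exists for $\alpha\le2$.
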